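# The entropy of joint excesses is a divergence only up to dimension two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naveau, Guillou and Rietsch compare the excesses of two samples through the log-ratio of their survival functions, which avoids density estimation. Their formula also makes sense for $d$ variables that exceed a threshold together, and we ask whether it is then a divergence. Among threshold-stable laws, the limit laws of joint excesses, the answer is yes exactly when $d\le2$. For $d=2$ the functional vanishes only for equal laws and lies between zero and twice the symmetrised Kullback-Leibler divergence, the constant 2 being optimal. For $d\ge3$ the ratio of the two quantities takes every real value, and no other rank-invariant kernel turns the formula into a divergence. Among min-stable exponential laws, positivity also holds exactly when $d\le2$. The univariate case is explained by a general inequality for potentials of Markov semigroups. From this inequality we obtain a divergence for absolutely continuous excesses in every dimension and, under a logarithmic moment condition, a consistent permutation test.

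## 1. Introduction

A heat wave or a flood is most damaging when several places or variables are extreme at once. To decide whether such events have changed between two periods, one would like a single number that compares two multivariate tails and is cheap to estimate. A natural target is the symmetrised Kullback-Leibler divergence
$$D(F;G)=\int (f-g)\log\frac fg ,$$
where $f,g$ are densities of $F,G$ with respect to any common measure. Densities, however, are hard to estimate from a few excesses.

For one variable, Naveau et al. (2014) avoided this difficulty with a functional that can be written as
$$K(F;G)=\int\log\frac{\bar F}{\bar G}\,dF-\int\log\frac{\bar F}{\bar G}\,dG, \tag{1}$$
where $\bar F,\bar G$ are the survival functions of the excesses. They studied when $D-K\to0$ as the threshold rises, and proved that a rank estimator of $K$ is consistent. They left spatial extensions to future work.

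Later multivariate work has reduced the data first. Lafon et al. (2023) apply the univariate estimator to a radius. Zscheischler et al. (2021) compute $D$ on a finite partition of the extreme region. Engelke et al. (2026) give the limit theory of that test, whose null hypothesis is the equality of finitely many cell probabilities. Whole dependence structures can be compared by methods not based on entropy (e.g., Bücher and Dette, 2013).

Yet (1) needs no reduction. It makes sense with joint survival functions, and its estimator still depends only on ranks. *Is it then a divergence*, that is, positive whenever $F\ne G$? Gibbs' inequality does not apply, and the sign matters, since a test that rejects for large values has vanishing power against a pair with $K<0$. We have not found this question in the literature. Functionals such as $-\int\log\{\int k(x,y)F(dy)\}F(dx)$ are known as similarity-sensitive entropies (Leinster and Cobbold, 2012; Gallego-Posada et al., 2020; Miller, 2026), but that literature mainly concerns symmetric kernels.

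Section 2 answers the question for the two standard classes of limit laws. In both, the answer changes between dimensions two and three. That section also gives a sharp comparison of $K$ with $D$, and a replacement for the survival function that works in all dimensions for laws with densities. Section 3 treats estimation and Section 4 gives examples. The Appendix contains the proofs.

## 2. Entropy for joint excesses

Inequalities between vectors are componentwise, $\mathbf 1=(1,\dots,1)$, and $\bar F(x)=\mathbb P(X>x)$ for $X\sim F$. We write $\Delta(x)=x+x^{-1}-2$. For exponential laws with rates $\alpha$ and $\beta$, one has $K=D=\Delta(\beta/\alpha)$.

**DEFINITION 1.** *Given finite non-negative functions $U_F$ and $U_G$ attached to two laws, put $\psi=\log(U_F/U_G)$, with $\log(0/0)=0$, and*
$$K^U(F;G)=\int\psi\,dF-\int\psi\,dG .$$
*We say that $K^U$ is well defined if $\int\psi^-dF+\int\psi^+dG<\infty$. It then lies in $(-\infty,\infty]$. A kernel $k\ge0$ defines $U_F(x)=\int k(x,y)F(dy)$.*

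The survival kernel $k(x,y)=1_{\{y>x\}}$ gives $U_F=\bar F$ and $K^U=K$.

For a vector $X$, let $F_u$ be the law of $X-u\mathbf 1$ given $X>u\mathbf 1$. We use this additive scale throughout, and Pareto-type data are brought to it by taking logarithms.

**DEFINITION 2.** *A law on $(0,\infty)^d$ is threshold-stable, with index $\alpha>0$ and angular law $P$, if it is the law of $E\mathbf 1+V$. Here $E$ is exponential with rate $\alpha$, and $V\sim P$ is independent of $E$ and satisfies $\min_iV_i=0$.*

These are the laws with $F_u=F$ for all $u>0$ (Marshall and Olkin, 1967; Ghurye and Marshall, 1984). They describe joint tails under both asymptotic dependence and asymptotic independence (Ledford and Tawn, 1997; Ramos and Ledford, 2009).

### 2.1. One variable: survival functions as potentials

Start a particle from a univariate law $F$ and move it downwards at unit speed. Its expected occupation density is $\bar F$. Our first result shows that this property alone makes (1) a divergence.

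**THEOREM 1.** *Let $(T_t)$ be a strongly continuous semigroup of positive contractions on $L^1(\mu)$, with $\mu$ $\sigma$-finite. Let $F,G$ have densities $f,g$ whose potentials*
$$U_F=\int_0^\infty T_tf\,dt,\qquad U_G=\int_0^\infty T_tg\,dt$$
*are finite almost everywhere. Then $K^U$ is well defined,*
$$0\le K^U(F;G)\le2D(F;G),$$
*and $K^U(F;G)=0$ only if $F=G$.*

The semigroup need not be symmetric. The theorem covers, for example, the Newtonian kernel $|x-y|^{2-d}$ for $d\ge3$, as well as the following case.

**PROPOSITION 1.** *For any two absolutely continuous laws on $\mathbb R$, we have $0\le K\le2D$, and $K=0$ only if $F=G$. The ratio $K/D$ comes arbitrarily close to 0 and to 2.*

For nearby laws, the upper bound reduces to the bilinear form of Hardy's inequality and has the same constant. See Klaassen and Wellner (2021) for probabilistic versions of that inequality, and Fitzsimmons (2000) for its extension to Dirichlet forms.

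### 2.2. Two variables, and three

For arbitrary bivariate laws, $K$ can be negative (see the end of the proof of Theorem 3). Threshold stability restores both bounds, whatever the indices and angular laws.

**THEOREM 2.** *Let $F,G$ be threshold-stable on $(0,\infty)^2$ with indices $\alpha,\beta$. Then $K$ is well defined,*
$$\tfrac12\Delta(\beta/\alpha)\le K(F;G)\le2D(F;G)-\tfrac12\Delta(\beta/\alpha),$$
*and $K(F;G)=0$ only if $F=G$. Within this class, $K/D$ comes arbitrarily close to 0 and to 2.*

With a third variable both bounds fail. One might hope to do better with another kernel that is invariant under increasing transformations of each margin. Apart from ties, which have probability zero here, these kernels have the form
$$k(x,y)=c(\{i:y_i>x_i\}), \tag{2}$$
where $c$ is a non-negative function on the subsets of $\{1,\dots,d\}$. They include the choices $U_F=\bar F$, $U_F=F$ and $U_F=1-F$.

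**THEOREM 3.** *Let $d\ge3$.*

*(i) Every real number equals $K(F;G)/D(F;G)$ for some threshold-stable laws $F,G$ of index 1 with finitely supported angular laws and $0<D<\infty$.*

*(ii) For every kernel of the form (2), there are distinct threshold-stable laws $F,G$ of index 1 with $K^U(F;G)\le0$.*

The sign of $K$ passes from the limit laws to all sufficiently high thresholds.

**PROPOSITION 2.** *Suppose that the excess laws $F_u,G_u$ of two random vectors converge weakly to threshold-stable laws $F,G$ as $u\to\infty$. Suppose also that $\max_ix_i$ is uniformly integrable under $F_u$ and $G_u$ for large $u$. Then $K(F_u;G_u)\to K(F;G)$.*

### 2.3. Block maxima

Consider a max-stable vector whose margins are Fréchet with shape 1 and arbitrary scales. Its componentwise reciprocal has a *min-stable exponential* law. This means that $\bar F=e^{-\ell_F}$ on $[0,\infty)^d$, where $\ell_F$ is homogeneous of degree 1 and positive away from the origin.

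For two such laws with $d=2$, put
$$p(s)=\frac d{ds}\log\ell_F(1,e^s),\qquad q(s)=\frac d{ds}\log\ell_G(1,e^s),\qquad \varrho(s)=\frac{\ell_G(1,e^s)}{\ell_F(1,e^s)} .$$
By monotonicity and homogeneity, the derivatives exist almost everywhere and lie in $[0,1]$. The limits $\varrho_1=\varrho(-\infty)$ and $\varrho_2=\varrho(+\infty)$ are the ratios of the marginal rates.

**THEOREM 4.** *For min-stable exponential laws with $d=2$,*
$$K(F;G)=\frac{\Delta(\varrho_1)+\Delta(\varrho_2)}2+\int_{\mathbb R}\Big\{(p-q)^2+\Delta(\varrho)\,\frac{p(1-q)+q(1-p)}2\Big\}ds, \tag{3}$$
*which is positive unless $F=G$. For every $d\ge3$ there are min-stable exponential laws with $K<0$. For $d=3$ they can be taken with smooth densities and identical bivariate margins.*

The function $p$ is the distribution function of $\log(X_2/X_1)$ (Ghoudi et al., 1998). Thus $K$ dominates the squared $L^2$ distance between the two angular distribution functions.

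### 2.4. A divergence in every dimension

By Theorem 3, a kernel that works for $d\ge3$ cannot be rank invariant. Theorem 1 suggests one. Describe an excess $x$ by its size $r=\min_ix_i$ and its angle $\theta=(x_2-x_1,\dots,x_d-x_1)$. Let the size decrease at unit speed while the angle performs a Brownian motion. The potential kernel is
$$k_\sigma\{(r,\theta),(r',\theta')\}=1_{\{r'>r\}}\,\varphi_{\sigma^2(r'-r)}(\theta-\theta'), \tag{4}$$
where $\varphi_t$ is the $N(0,tI_{d-1})$ density. Write $K_\sigma$ for the resulting functional. For $d=1$ it is $K$.

**THEOREM 5.** *Let $F,G$ be absolutely continuous on $(0,\infty)^d$.*

*(i) For every $\sigma>0$, we have $0\le K_\sigma\le2D$, and $K_\sigma=0$ only if $F=G$.*

*(ii) If $F,G$ are threshold-stable, then $K_\sigma\to D\in[0,\infty]$ as $\sigma\to0$. If they also have the same angular law, then $K_\sigma=D$ for every $\sigma$.*

So $\sigma$ need not tend to zero, because any fixed value separates all such laws. The proof uses only the coordinates $(r,\theta)$. It therefore applies equally with $r=\max_ix_i$, the setting of multivariate generalized Pareto laws (Rootzén and Tajvidi, 2006).

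## 3. Estimation of the divergence

Let $X_1,\dots,X_n\sim F$ and $Y_1,\dots,Y_m\sim G$ be independent excesses over a fixed threshold. For a kernel $k\ge0$ with $k(x,x)=0$, put
$$\hat U_F(x)=\frac{1+\sum_ik(x,X_i)}{n+1},\qquad \hat U_G(x)=\frac{1+\sum_jk(x,Y_j)}{m+1},$$
and define
$$\hat K^U=\frac1n\sum_i\log\frac{\hat U_F}{\hat U_G}(X_i)-\frac1m\sum_j\log\frac{\hat U_F}{\hat U_G}(Y_j).$$
This requires no numerical integration. For the univariate survival kernel, it is the estimator of Naveau et al. (2014), up to an additive constant depending only on $n$ and $m$. The permutation test rejects when $\hat K^U$ exceeds the appropriate upper quantile of its values over all relabellings.

**THEOREM 6.** *Put $\overline U=1+U_F+U_G$ and $\underline U(x)=\min_{H\in\{F,G\}}\int\{k(x,y)\wedge1\}H(dy)$. Assume that*
$$\int\log(\overline U/\underline U)\,d(F+G)<\infty \tag{5}$$
*and that $n,m\to\infty$ with $n/(n+m)\to\lambda\in(0,1)$. Then $\hat K^U\to K^U(F;G)$ in $L^1$. At any fixed level in $(0,1)$, the power of the permutation test tends to 1 if $K^U>0$ and to 0 if $K^U<0$.*

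For the survival kernel, (5) holds for min-stable exponential laws and for threshold-stable laws with finite means, since $-\log\bar F(x)\le C\max_ix_i$ in both cases.

For the kernel (4), it holds for threshold-stable laws whose angles have bounded densities and finite variances. Indeed, $\overline U$ is then bounded. Restricting the integral to $1<r'-r<2$ and bounded $\theta'$ gives $-\log\underline U\le C(1+r+|\theta|^2)$.

## 4. Applications

### 4.1. One station with an unchanged tail index

Let $G$ be a Pareto law and let $\bar F=(\bar G+\bar G^{1+b})/2$ with $b>0$. In the variable $t=\bar G_u$, we have $\bar F_u=t+\varepsilon(t^{1+b}-t)$, where $\varepsilon\to0$ as $u\to\infty$. Both $K$ and $D$ tend to zero, and (9) below gives
$$K(F_u;G_u)/D(F_u;G_u)\longrightarrow1/(1+b).$$
The equivalence in Proposition 1 of Naveau et al. (2014) should therefore be read as $D-K\to0$, which is what their proof establishes.

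### 4.2. Three stations with an undetected change

Let the excess vector be $E\mathbf 1+(0,6W)$, with $E$ standard exponential. In the two periods, $W$ has the following laws.

| Value of $W$ | Under $F$ | Under $G$ |
|---|---|---|
| $(11,11)$ | 0.2 | 0.1 |
| each $(j,11-j)$, $1\le j\le10$ | 0.01 | 0.06 |
| $(0,0)$ | 0.7 | 0.3 |

The total variation distance is $1/2$, and $D\approx1.30$. By (10) below, $K$ is within $10e^{-6}<0.025$ of
$$0.1\log2-0.5\log(21/16)\approx-0.067 .$$
Hence $K<0$. By Theorem 6, the test based on joint survival functions detects this large change with probability tending to zero.

## 5. Discussions

For two stations, formula (1) can be used unchanged at high thresholds, under the conditions of Proposition 2. It needs no partition and separates all threshold-stable limits. For three or more stations it can miss large changes, whereas $K_\sigma$ separates all laws with densities. The price is that $K_\sigma$ depends on the scale of each margin.

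The proofs show where the threshold comes from. A threshold-stable law in dimension $d$ can imitate an arbitrary law in dimension $d-1$ (Lemma 2), and (1) is a divergence for arbitrary laws only on the line.

Theorem 3(ii) concerns functionals built from one kernel. It does not exclude sums of several such functionals, or other rank statistics. Theorem 6 assumes independent observations and a fixed threshold. We have not studied finite-sample power, the choice of $\sigma$, or serial dependence.

## Appendix

Write $\kappa(x)=e^x-1-x$, with $\kappa(\pm\infty)=\infty$, and let $x_M$ be $x$ truncated to $[-M,M]$.

### Two lemmas

The hypothesis of the first lemma bounds from below the variational expression for the Kullback-Leibler divergence (see Nguyen et al., 2010), evaluated at $\pm\psi_M$.

**LEMMA 1.** *Let $P,Q$ be probability measures, let $\psi$ be measurable with values in $[-\infty,\infty]$, and let $\delta\ge0$. Suppose that for all $M>0$,*
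$$\int(e^{\psi_M}-1)\,dQ\le\int\psi_M\,dP+\delta,\qquad\int(e^{-\psi_M}-1)\,dP\le-\int\psi_M\,dQ+\delta. \tag{6}$$
*Then $J=\int\psi\,dP-\int\psi\,dQ$ is well defined, and*
$$\max\Big\{\int\kappa(\psi)\,dQ,\int\kappa(-\psi)\,dP\Big\}-\delta\le J\le2D(P;Q)+\delta. \tag{7}$$

*Proof.* By (6), both $Q(\psi\ge M)$ and $P(\psi\le-M)$ are at most $(1+\delta+M)e^{-M}$. So $J$ is well defined, and $J_M=\int\psi_M\,d(P-Q)\to J$. The two inequalities (6) say that $\int\kappa(\psi_M)dQ$ and $\int\kappa(-\psi_M)dP$ are at most $J_M+\delta$. Monotone convergence gives the lower bound.

For the upper bound, we claim that for $p,q>0$ and real $x$,
$$3(p-q)x-q(e^x-1)-p(e^{-x}-1)\le4(p-q)\log(p/q). \tag{8}$$
By homogeneity, take $p=e^s$ and $q=e^{-s}$. With $z=\sinh s$ and $y=x-s$, inequality (8) becomes $3zy-\cosh y+\cosh s\le5sz$. After maximising over $y$, it remains to show that
$$\chi(z)=5z\operatorname{arsinh}z-\sqrt{1+z^2}-3z\operatorname{arsinh}3z+\sqrt{1+9z^2}\ge0 .$$
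We have $\chi(0)=\chi'(0)=0$. With $v=1+z^2$,
$$\chi''(z)=(5v+4)v^{-3/2}-9(9v-8)^{-1/2}.$$
This is non-negative because $(5v+4)^2(9v-8)-81v^3=16(v-1)(9v^2+19v+8)$. The claim follows.

Now suppose $D<\infty$, so that $P$ and $Q$ are equivalent. Integrate (8) with $p,q$ their densities and $x=\psi_M$. By (6), the two exponential terms have total integral at most $J_M+2\delta$. Hence $2J_M-2\delta\le4D$, and we let $M\to\infty$. ∎

**LEMMA 2.** *Let $P,Q$ be equivalent laws on $[0,\infty)^{d-1}$ with $\log(dP/dQ)$ bounded. For $L>0$, let $F^L,G^L$ be the laws of $E\mathbf 1+(0,LW)$, where $E$ is standard exponential and $W$ is independent with law $P$ or $Q$. Then $D(F^L;G^L)=D(P;Q)$. If $P(W\ge v)>0$ for $P$-almost every $v$, then*
$$\lim_{L\to\infty}K(F^L;G^L)=\int\log\frac{P(W\ge v)}{Q(W\ge v)}\,(P-Q)(dv).$$

*Proof.* The vector determines $(E,W)$, which gives the first claim. Next,
$$\bar F^L\{r\mathbf 1+(0,Lv)\}=e^{-r}\,\mathbb E_P\exp\{-L\max_i(v_i-W_i)^+\}, \tag{10}$$
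and this tends to $e^{-r}P(W\ge v)$. Since $|\psi|\le\sup|\log dP/dQ|$, bounded convergence applies. ∎

### Proof of Theorem 1

We verify (6) with $\delta=0$. The tool is the contraction of convex functionals by Markov operators (Csiszár, 1963; Morimoto, 1963).

For $a,b\ge0$, let
$$\Phi(a,b)=\sup_{|x|\le M}\{ax-b(e^x-1)\}.$$
Then $0\le\Phi\le Ma+b$, and the supremum is attained at $x=\{\log(a/b)\}_M$. Let $T$ be a positive contraction and let $u,v\ge0$ be integrable. Taking the supremum over rational $x$ gives $\Phi(Tu,Tv)\le T\Phi(u,v)$. Hence $\int\Phi(Tu,Tv)\le\int\Phi(u,v)$.

Fix $\varepsilon,h>0$ and take
$$u=\int_0^\infty e^{-\varepsilon t}T_tf\,dt,\qquad f_h=\frac1h\int_0^he^{-\varepsilon t}T_tf\,dt,\qquad T=e^{-\varepsilon h}T_h .$$
Define $v$ and $g_h$ likewise from $g$. Then $Tu=u-hf_h$ and $Tv=v-hg_h$. With $\xi=\{\log(u/v)\}_M$,
$$\Phi(Tu,Tv)\ge\xi\,Tu-(e^\xi-1)Tv=\Phi(u,v)-h\{\xi f_h-(e^\xi-1)g_h\}.$$
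Integrating gives $\int(e^\xi-1)g_h\le\int\xi f_h$.

Let $h\to0$, so that $f_h\to f$ and $g_h\to g$ in $L^1$. Then let $\varepsilon\downarrow0$. The functions $u,v$ increase to $U_F,U_G$ and have the same zero sets as their limits. So $\xi\to\psi_M$ boundedly, which proves the first half of (6). The second half follows by symmetry, and Lemma 1 gives $0\le K^U\le2D$.

Suppose now that $K^U=0$. By (7), $U_F=U_G$ almost everywhere on $\{f+g>0\}$. What remains is a form of the classical domination principle, which we prove for completeness.

Extend $T_t$ to non-negative measurable functions by monotone limits, and define $f_h,g_h$ as above with $\varepsilon=0$. Then $U_F=hf_h+T_hU_F$ and $T_hU_G\le U_G$. The function $w=(U_F-U_G)^+$ therefore satisfies
$$w\le T_hw+hf_h1_{\{w>0\}}.$$
Iterating this $j$ times with $h=t/j$ gives
$$\|(w-T_tw)^+\|_1\le t\,\|f_h1_{\{w>0\}}\|_1\xrightarrow[j\to\infty]{}t\,\|f1_{\{w>0\}}\|_1=0 .$$
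Thus $w\le T_tw\le T_tU_F=\int_t^\infty T_sf\,ds$, which tends to zero as $t\to\infty$. By symmetry, $U_F=U_G$ almost everywhere. Hence $f_h=g_h$ for all $h$, and $f=g$. ∎

### Proof of Proposition 1

For the bounds, apply Theorem 1 to $T_tf(x)=f(x+t)$.

For the ratio, use the variable $t=\bar G(x)$ and let $f/g=1+\varepsilon\rho(t)$, where $\rho\neq0$ is bounded and $\int_0^1\rho=0$. Then $\bar F/\bar G=1+\varepsilon\mathcal H\rho$, where $\mathcal H\rho(t)=t^{-1}\int_0^t\rho$. As $\varepsilon\to0$,
$$K/D\longrightarrow\int_0^1\rho\,\mathcal H\rho\Big/\int_0^1\rho^2 .$$
For $\rho(t)=(1+b)t^b-1$, with $b>-1/2$ and $b\ne0$, this quotient equals
$$\frac{b^2/\{(1+2b)(1+b)\}}{b^2/(1+2b)}=\frac1{1+b}. \tag{9}$$
When $b<0$, approximate $\rho$ in $L^2$ by bounded functions of mean zero. The quotient is continuous, by Hardy's inequality. Finally let $b\to\infty$ or $b\downarrow-1/2$. ∎

### Proof of Theorem 2

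Let $P,Q$ be the angular laws and write $\Delta=\Delta(\beta/\alpha)$. If $r\ge0$ and $\min_iv_i=0$, then $\bar F(r\mathbf 1+v)=e^{-\alpha r}\bar F(v)$. Therefore
$$\psi(r\mathbf 1+v)=(\beta-\alpha)r+a(v),\qquad a(v)=\log\{\bar F(v)/\bar G(v)\}.$$
It follows that $K=\Delta+J$ as soon as $J=\int a\,dP-\int a\,dQ$ is well defined. Also $D(F;G)=\Delta+D(P;Q)$. By Lemma 1, the two bounds follow if $a$ satisfies (6) with $\delta=\Delta/2$.

The angles lie on two half-axes, which meet at the origin, where $a=0$. On the $i$th half-axis, $\bar F$ is the marginal survival function
$$\bar F_i(t)=\mathbb E\,e^{-\alpha(t-V_i)^+}.$$
This function is positive and Lipschitz. Let $h=-\bar F_i'/\bar F_i$ and $\tilde h=-\bar G_i'/\bar G_i$. Differentiation gives, almost everywhere,
$$P(V_i>t)=\bar F_i\,(1-h/\alpha),\qquad Q(V_i>t)=\bar G_i\,(1-\tilde h/\beta). \tag{11}$$
In particular $0\le h\le\alpha$. Along the half-axis, $a'=\tilde h-h$ and $e^a\bar G_i=\bar F_i$. For finite $T$, Fubini's theorem and (11) yield
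$$\mathbb E_P\,a_M(V_i\wedge T)-\mathbb E_Q\{e^{a_M(V_i\wedge T)}-1\}=\int_0^T1_{\{|a|<M\}}\,\bar F_i\,(\tilde h-h)\Big(\frac{\tilde h}\beta-\frac h\alpha\Big)dt. \tag{12}$$
Minimising over $\tilde h$ gives
$$(\tilde h-h)\Big(\frac{\tilde h}\beta-\frac h\alpha\Big)\ge-\frac{(\beta-\alpha)^2}{4\alpha^2\beta}\,h^2\ge-\frac\Delta4\,h .$$
Since $\int_0^\infty\bar F_ih=1$, the quantity (12) is at least $-\Delta/4$. Let $T\to\infty$ and add the two half-axes. This is the first half of (6) with $\delta=\Delta/2$. The second half follows by exchanging $F$ and $G$.

If $K=0$, the lower bound forces $\alpha=\beta$. Then (7) gives $a=0$ almost everywhere for $P+Q$. So the left side of (12) tends to zero as $T\to\infty$, for every $M$. The integrand on the right is now $1_{\{|a|<M\}}\bar F_i(\tilde h-h)^2/\alpha$. Hence $h=\tilde h$ and $\bar F_i=\bar G_i$ for $i=1,2$, and (11) gives $P=Q$.

For the last claim, apply Lemma 2 to the pairs in the proof of Proposition 1, with $G$ uniform on $(0,1)$. ∎

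### Proof of Theorem 3

It suffices to treat $d=3$. Repeating the last coordinate leaves $K$ and $D$ unchanged. On such vectors, a kernel (2) acts as a trivariate kernel of the same form.

*(i)* Let $Q$ give mass $1/(4N)$ to the point $(N+1,N+1)$ and to each of the $N$ points $(j,N+1-j)$, $1\le j\le N$. Put the remaining mass at the origin. Obtain $P$ by multiplying the first mass by $1+\varepsilon s$ and the next $N$ masses by $1+\varepsilon$, and adjusting the mass at the origin.

The $N$ middle points are pairwise incomparable, so the limit in Lemma 2 is
$$\frac1{4N}\Big[\varepsilon s\log(1+\varepsilon s)+N\varepsilon\log\{1+\varepsilon(1+s)/2\}\Big].$$
Consequently
$$\lim_{\varepsilon\to0}\lim_{L\to\infty}\frac KD=\frac{s^2+N(1+s)/2}{s^2+N+(s+N)^2/(3N-1)} .$$
At $s=\pm\sqrt N$, this is asymptotic to $\pm3\sqrt N/14$. Given a real number, choose $N$, then $\varepsilon$, then $L$, so that the values of $K/D$ at $s=\pm\sqrt N$ lie on either side of it. Continuity in $s$ finishes the proof.

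*(ii)* We use coordinates $v=(v_2,v_3)$. For $w\in C_c^\infty(\mathbb R^2)$, put
$$I(w)=\int w\,\partial_{23}w=-\int\partial_2w\,\partial_3w .$$
This is unchanged by translations and dilations of the argument, and it changes sign when one coordinate is reflected. It is negative for $w(v)=b(v_2+v_3)\,b\{(v_2-v_3)/2\}$, where $b$ is any non-zero smooth bump. So $I$ takes both signs among functions supported in any given open set.

Let $Q$ have a positive density on $(0,1)^2$ that is constant on each of the four quarters. Let $P=Q+\varepsilon\,\partial_{23}w\,dv$, where $0\ne w\in C_c^\infty((0,1)^2)$ and $\varepsilon$ is small. Take $F^L,G^L$ as in Lemma 2. They are distinct, and $\psi$ is bounded uniformly in $L$.

For $S\subset\{2,3\}$, let $\pi_S(v)$ be the $Q$-probability that $\{i:W_i>v_i\}=S$. The corresponding $P$-probability is $\pi_S(v)+\varepsilon(-1)^{|S|}w(v)$. Put
$$c_S(t)=t\,c(S\cup\{1\})+(1-t)\,c(S),\qquad\gamma(t)=\sum_S(-1)^{|S|}c_S(t).$$
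At $x=r\mathbf 1+(0,Lv)$, conditioning on $E$ gives
$$U_{F^L}(x)-U_{G^L}(x)=\varepsilon\,\mathbb E\big[\gamma(1_{\{E>r\}})\,w\{v+(r-E)\mathbf 1/L\}\big].$$
If $\gamma\equiv0$, then $K^U=0$ and we are done.

Otherwise, put $t=e^{-r}$, which is uniform on $(0,1)$ under both laws. As $L\to\infty$, the difference above tends to $\varepsilon\gamma(t)w(v)$, and $U_{G^L}(x)\to\sum_S\pi_S(v)c_S(t)>0$. Moreover $|\gamma|/\sum_S\pi_Sc_S\le1/\min_S\pi_S$, which is bounded on the support of $w$. Bounded convergence and a Taylor expansion give
$$\lim_{L\to\infty}K^U=\varepsilon^2\int B\{\pi(v)\}\,w\,\partial_{23}w\,dv+O(\varepsilon^3),\qquad B(\pi)=\int_0^1\frac{\gamma}{\sum_S\pi_Sc_S}\,dt. \tag{13}$$

The direction $((-1)^{|S|})_S$ is tangent to the simplex. The derivative of $B$ in this direction is $-\int_0^1(\gamma/\sum_S\pi_Sc_S)^2dt<0$. So $B(\pi^0)\ne0$ at some interior point $\pi^0$. Choose the masses of the four quarters so that $\pi(\frac12,\frac12)=\pi^0$.

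Take $w$ with $B(\pi^0)I(w)<0$ and contract it towards $(\frac12,\frac12)$. The integral in (13) tends to $B(\pi^0)I(w)$, so it is eventually negative. Fix such a $w$, then a small $\varepsilon$, then a large $L$. This gives $K^U<0$.

The same perturbation justifies the remark before Theorem 2. The bivariate laws $P,Q$ satisfy $K(P;Q)=\varepsilon^2\int w\,\partial_{23}w/\bar Q+O(\varepsilon^3)$. This is negative when $I(w)<0$, $w$ is sufficiently contracted and $\varepsilon$ is small. ∎

### Proof of Proposition 2

The limits have continuous margins and positive survival functions. So $\psi_u=\log(\bar F_u/\bar G_u)$ converges to the continuous function $\psi$, uniformly on compact subsets of $[0,\infty)^d$.

For all large $u$, we have $\bar F_u(\mathbf 1)\ge e^{-\alpha-1}$. Since $\bar F_u(j\mathbf 1)=\prod_{i=0}^{j-1}\bar F_{u+i}(\mathbf 1)$, it follows that
$$0\le-\log\bar F_u(x)\le(\alpha+1)(1+\max_ix_i).$$
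The same holds for $\bar G_u$ with $\beta$ in place of $\alpha$. Weak convergence and uniform integrability give the result. ∎

### Proof of Theorem 4

*The case $d=2$.* Let $X\sim F$, $Z=\log(X_2/X_1)$ and $A_F(s)=\ell_F(1,e^s)$. The variable $\min(zX_1,e^{-s}X_2)$ is exponential with mean $z/A_F(s+\log z)$. Taking the right derivative at $z=1$ gives, for almost every $s$,
$$\mathbb E(X_1;Z>s)=\{1-p(s)\}/A_F(s).$$
Now $\ell_G(X)=X_1A_G(Z)$ and $A_G'=qA_G$. By Tonelli's theorem,
$$\mathbb E\,\ell_G(X)=\varrho_1+\int\varrho\,q(1-p)\,ds .$$
This is finite because $\ell_G(x)\le\ell_G(\mathbf 1)\max_ix_i$. Exchanging the coordinates shows that it also equals $\varrho_2+\int\varrho\,p(1-q)\,ds$. Averaging the two expressions, with $\omega=\{p(1-q)+q(1-p)\}/2$, we get
$$\int\ell_G\,dF=\frac{\varrho_1+\varrho_2}2+\int\varrho\,\omega\,ds .$$
Apply this to the four terms of $K=\int(\ell_G-\ell_F)\,d(F-G)$. Since $2\omega-p(1-p)-q(1-q)=(p-q)^2$, we obtain (3). If $K=0$, then $\varrho_1=1$ and $(\log\varrho)'=q-p=0$, so $F=G$.

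*The case $d\ge3$.* By repeating a coordinate, it suffices to take $d=3$. Choose $w\in C_c^\infty((0,\infty)^2)$ with $I(w)<0$, as in the proof of Theorem 3. With $|x|$ the Euclidean norm, set
$$\phi(x)=x_1w(x_2/x_1,x_3/x_1),\qquad\ell_F=x_1+\eta|x|,\qquad\ell_G=\ell_F+\varepsilon\phi .$$
On the open orthant, $\ell_F$ satisfies $\partial_i\ell>0$, $\partial_{ij}\ell<0$ for $i\ne j$, and $\partial_{123}\ell>0$. By homogeneity and compactness, so does $\ell_G$ when $\varepsilon$ is small enough given $\eta$. These signs imply $-\partial_{123}e^{-\ell}>0$. The functions $e^{-\ell_F}$ and $e^{-\ell_G}$ are continuous, equal 1 at the origin and vanish at infinity. They are therefore survival functions of laws with smooth densities. Their bivariate margins agree, because $\phi$ vanishes on the faces of the orthant.

Here $\psi=\varepsilon\phi$. On the support of $\phi$, all coordinates are comparable to $x_1$, and the $j$th derivatives of $\phi$ and $|x|$ are $O(x_1^{1-j})$. Dominated convergence gives
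$$\lim_{\eta\to0}\lim_{\varepsilon\to0}\frac K{\varepsilon^2}=-\int\phi\,\partial_{123}(\phi e^{-x_1})\,dx=\int e^{-x_1}(\phi\,\partial_{23}\phi-\phi\,\partial_{123}\phi)\,dx .$$
We have $\iint\phi\,\partial_{23}\phi\,dx_2dx_3=x_1^2I(w)$. Differentiating in $x_1$ and integrating by parts gives $\iint\phi\,\partial_{123}\phi\,dx_2dx_3=x_1I(w)$. The limit is therefore
$$I(w)\int_0^\infty(x_1^2-x_1)e^{-x_1}dx_1=I(w)<0 .\qquad∎$$

### Proof of Theorem 5

*(i)* Apply Theorem 1 on $(0,\infty)\times\mathbb R^{d-1}$, with $T_tf(r,\cdot)=f(r+t,\cdot)*\varphi_{\sigma^2t}$. The potential is given by the kernel (4). It is finite almost everywhere because $\int U_F(r,\theta)\,d\theta\le1$.

*(ii)* Let $p,q$ now denote the densities of the angle $\theta$. Then
$$U_F=e^{-\alpha r}p_\sigma(\theta),\qquad p_\sigma=\int_0^\infty\alpha e^{-\alpha t}\,p*\varphi_{\sigma^2t}\,dt,$$
and similarly $U_G=e^{-\beta r}q_\sigma(\theta)$. Thus $\psi_\sigma=(\beta-\alpha)r+\log(p_\sigma/q_\sigma)$.

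If $p=q$, then $K_\sigma\le2D<\infty$, so $\psi_\sigma$ is integrable under both laws. The angular term cancels, leaving $K_\sigma=\Delta(\beta/\alpha)=D$.

In general, $p_\sigma\to p$ and $q_\sigma\to q$ in $L^1$. Every sequence $\sigma\to0$ thus has a subsequence along which
$$\psi_\sigma\to\psi_0=\log(f/g)+\log(\beta/\alpha)\qquad(F+G)\text{-almost everywhere}.$$
We work along such a subsequence. Suppose that $\liminf K_\sigma<\infty$. Then (7), Fatou's lemma and $\kappa(x)\ge|x|-1$ show that $\psi_0\in L^1(F+G)$, so $D<\infty$. This settles the case $D=\infty$.

If $D<\infty$, then (7) and $e^x\le2\kappa(x)+2$ show that $\int e^{\psi_\sigma}dG$ and $\int e^{-\psi_\sigma}dF$ are at most $4D+2$. So $\psi_\sigma^-$ is uniformly integrable under $F$. With $y=f/g$, Young's inequality gives
$$y\,\psi_\sigma^+\le2y\log^+y+2e^{\psi_\sigma^+/2},$$
so $y\psi_\sigma^+$ is uniformly integrable under $G$. Hence $\int\psi_\sigma\,dF\to\int\psi_0\,dF$. The same holds for $G$ by symmetry, and $K_\sigma\to D$. ∎

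### Proof of Theorem 6

We treat the original and relabelled samples together, using the familiar idea that a relabelled sample behaves like a sample from the mixture (see Chung and Romano, 2013).

Consider two groups of independent observations $Z_i$, each observation having law $F$ or $G$ according to a deterministic assignment. Suppose that the group sizes tend to infinity and that the proportions with law $F$ tend to $\lambda_1$ and $\lambda_2$. Put $H_j=\lambda_jF+(1-\lambda_j)G$. We claim that the statistic computed from these groups tends to $K^U(H_1;H_2)$ in $L^1$.

Let $\hat U$ be the estimate computed from group $j$, of size $N\ge2$. Condition on $Z_i=x$, where $i$ belongs to either group. By (5) and the law of large numbers, $\hat U(x)\to U_{H_j}(x)\in(0,\infty)$ in probability, for almost every $x$. Also $\mathbb E\hat U(x)\le\overline U(x)$.

Let $\Sigma$ be the sum of $k(x,Z_l)\wedge1$ over the indices $l\ne i$ in group $j$. By independence and convexity, $\mathbb E\,t^\Sigma\le e^{-(1-t)\mathbb E\Sigma}$ for $0<t<1$. Therefore
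$$\mathbb E\frac1{\hat U(x)}\le(N+1)\int_0^1\mathbb E\,t^\Sigma\,dt\le\frac{N+1}{(N-1)\underline U(x)}\le\frac3{\underline U(x)} .$$
At the point $Z_i$ we have
$$|\log\hat U|\le\log(\overline U/\underline U)+\log^+(\hat U/\overline U)+\log^+(\underline U/\hat U).$$
The first term is integrable by (5), and the other two have bounded exponential moments. By uniform integrability,
$$\mathbb E|\log\hat U(Z_i)-\log U_{H_j}(Z_i)|\to0 .$$
The convergence is uniform in $i$, because the expectation depends only on the group and the law of $Z_i$. Averaging over $i$ and applying the law of large numbers proves the claim.

The choice $(\lambda_1,\lambda_2)=(1,0)$ gives $\hat K^U\to K^U(F;G)$. Under a uniformly random relabelling, both proportions tend to $\lambda$ in probability. Conditioning on the relabelling and arguing along subsequences, the claim shows that the relabelled statistic tends to zero in probability. By Markov's inequality, so does each fixed quantile of its conditional law given the data. Both statements about power follow. ∎
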